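\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}

\title{Long-range order in random PEPS with lattice symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random tensor networks, Decay of correlations, Valence bond order, Reflection positivity.}

\begin{document}

\begin{abstract}
Projected entangled pair states (PEPS) sampled at random are usually expected to have a short correlation length. We show that this can fail once the symmetries of the lattice are imposed, and we locate the point where it starts failing. Our model is the PEPS on the honeycomb lattice generated by a single real Gaussian tensor which is symmetric in its three bond indices. The physical dimension is $d\geq 2$ and the bond dimension $D$ is large. If $d^3\leq(1-D^{-c})D$, where $c>0$ is a universal constant, then with high probability the state has long-range order in the thermodynamic limit: it is locally close to an equal mixture of the three Kekul\'e valence bond crystals. It then has neither a uniformly gapped transfer operator nor a uniformly gapped local Hamiltonian of which it is the unique ground state. If $d^3\geq(1+D^{-c})D$, then with high probability its correlations decay exponentially, uniformly over all tori whose sides are multiples of an explicit integer.
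\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivations}

A translation-invariant PEPS is specified by one tensor, with a physical index of dimension $d$ and bond indices of dimension $D$. Well-chosen tensors produce ordered or critical states \cite{VWPC}. Lancien and P\'erez-Garc\'ia \cite{LP} asked what a typical tensor produces. For a complex Gaussian tensor on the square lattice, with $D$ large and $d\geq D^{26+\epsilon}$, they proved that with high probability the parent Hamiltonian is gapped and correlations decay exponentially, whatever the system size. They also obtained a gap for the transfer operator when $d$ and $D$ grow as suitable powers of the system size.

Their paper ends by proposing several extensions: to weaken the conditions on the dimensions, to treat other regular lattices, and to sample the tensor under a symmetry constraint. The last one matters in practice. For instance, computations on the honeycomb lattice often use a single tensor which is invariant under rotations and reflections \cite{LS}.

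One might expect short-range correlations to remain typical, for every $d\geq 2$, whenever the symmetry is compatible with a product state. We show that this is false. For real symmetric tensors on the honeycomb lattice, decay of correlations requires $d\geq(1-o(1))D^{1/3}$, and both the exponent and the constant in this lower bound are optimal.

\subsection{The model}

Let $\Lambda=\Z e_1+\Z e_2$, where $e_1,e_2$ are unit vectors at angle $60^\circ$ and $e_1$ is horizontal. The \emph{sites} (or vertices) of the honeycomb lattice are the unit triangles of $\Lambda$. Two sites are joined by an \emph{edge} when they share a side, and the hexagonal \emph{faces} correspond to the points of $\Lambda$. For $N,M\geq3$, the torus $\T_{N,M}$ is the quotient by $Ne_1$ and $M(2e_2-e_1)$. It has $2M$ rows of $2N$ sites.

The $1$-site tensor is
\begin{equation}\label{eq:tensor}
A^x_{a_1a_2a_3}:=\frac1{\sqrt6}\sum_{s\in\mathfrak S_3}g^x_{a_{s(1)}a_{s(2)}a_{s(3)}},\qquad 1\leq x\leq d,\quad 1\leq a_1,a_2,a_3\leq D,
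\end{equation}
where the $g$'s are independent standard real Gaussians. Up to scale, $A$ is uniformly distributed among the tensors invariant under complex conjugation and under the point group of a site. Putting the same $A$ on every vertex of a cubic graph $\Sigma$ and contracting along the edges gives a vector $\ket{\chi_\Sigma}$.

For $\Sigma=\T_{N,M}$ we write $Z_{N,M}:=\|\chi_\Sigma\|^2$ and $\omega_{N,M}(O):=\bra{\chi_\Sigma}O\ket{\chi_\Sigma}/Z_{N,M}$. A \emph{limit state} is a limit, on local observables, of $\omega_{N,M}$ along a sequence with $N,M\to\infty$, the tensor $A$ being fixed. Limit states are $\Lambda$-invariant. Let $S_N$ be the matrix formed by one periodic row of the network $\langle\chi_\Sigma|\chi_\Sigma\rangle$. The next row is its mirror image, so that
\[ Z_{N,M}=\Tr T_N^M,\qquad T_N:=S_N^{\mathsf T}S_N. \]
We call $T_N$ the transfer operator, and denote its eigenvalues by $\lambda_1(T_N)\geq\lambda_2(T_N)\geq\cdots\geq0$.

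Give the face $ae_1+be_2$ the colour $a-b\in\Z_3$, and give each edge the colour which is absent from its two faces. The edges of colour $i$ form a perfect matching, called a Kekul\'e pattern. Let $\Omega_e$ be the projector onto the vector $d^{-1/2}\sum_x\ket{xx}$ on the two ends of an edge $e$. Let $\kappa_i$ be the product of these vectors over the edges of colour $i$, and set $\kappa:=(\kappa_0+\kappa_1+\kappa_2)/3$, as a mixture of states.

\subsection{Summary of the main results and connections with previous works}

The following two statements hold for some universal constants $c,C,D_0>0$. They are proved at the end of Sections \ref{sec:order} and \ref{sec:decay}.

\begin{theorem}\label{th:order}
Let $D\geq D_0$, $d\geq2$ and $d^3\leq(1-D^{-c})D$. With probability at least $1-D^{-c}$, all $Z_{N,M}$ are positive and every limit state $\omega$ satisfies
\[ |\omega(O)-\kappa(O)|\leq D^{-c}\sqrt{|R|}\,\|O\|_\infty \]
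for every finite set of sites $R$ and every operator $O$ supported on $R$.
\end{theorem}

\begin{theorem}\label{th:decay}
Let $D\geq D_0$ and $d^3\geq(1+D^{-c})D$. Set $\mu:=\min(D,d^3/D)$ and $\ell:=\lceil1000\log D/\log\mu\rceil$. With probability at least $1-D^{-c}$, the following holds for all multiples $N,M$ of $3\ell$. We have $Z_{N,M}>0$ and, for all operators $O,O'$ supported on sets $R,R'$ with $\dist(R,R')\geq C\ell$,
\[ |\omega_{N,M}(OO')-\omega_{N,M}(O)\,\omega_{N,M}(O')|\leq C^{|R|+|R'|}\mu^{-c\dist(R,R')}\|O\|_\infty\|O'\|_\infty. \]
\end{theorem}

The error in Theorem \ref{th:order} does not depend on the diameter of $R$. As a result, the analogues of the three main conclusions of \cite{LP} all fail below the threshold.

\begin{corollary}\label{cor:nogap}
Under the assumptions and on the event of Theorem \ref{th:order}, the following hold.
\begin{enumerate}
\item[(i)] For every limit state $\omega$ and all edges $e,f$ of the same colour at distance at least $2$, $\omega(\Omega_e\Omega_f)-\omega(\Omega_e)\omega(\Omega_f)\geq1/9$.
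\item[(ii)] $\lambda_2(T_N)/\lambda_1(T_N)\to1$ as $N\to\infty$.
\item[(iii)] Along no sequence with $N,M\to\infty$ is the PEPS the unique ground state of Hamiltonians with bounded range, bounded local terms and a gap bounded away from $0$.
\end{enumerate}
\end{corollary}

The threshold comes from a competition between two Wick pairings in the squared norm of the PEPS on $V$ sites. Pairing each tensor of the ket with its copy in the bra has weight $\alpha^V$. Pairing neighbouring tensors along a Kekul\'e pattern, inside the ket and inside the bra, has weight $\beta^V$. Here
\[ \alpha:=D^{3/2}d,\qquad \beta:=D^{5/3}d^{1/2},\qquad \rho:=(\alpha/\beta)^6=d^3/D. \]
Two things are needed to turn this into a proof. We must show that no other pairing does better, which is the object of Section \ref{sec:wick}. We must also reach the thermodynamic limit. Since one tensor is repeated everywhere, the number of pairings grows factorially, and our moment bounds only apply to systems of size a small power of $D$. We therefore use them to verify finite-size conditions, and argue deterministically from there.

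Let us compare with what is known. For independent complex Gaussian tensors on a graph of degree $\Delta$, Midha et al.\ \cite{MZMAG} prove convergence of a cluster expansion when $d$ is large compared to $D^\Delta$ and to the logarithm of the system size. For independent complex Gaussian tensors on the square torus, Cheng \cite{Che} proves exponential decay of the influence of distant sites for all $d,D\geq2$ except $d=D=2$. Replica calculations and numerics in \cite{GG} also indicate short-range correlations, including for translation-invariant states. All these works point towards locality. To our knowledge, Theorem \ref{th:order} is the first proof of typical long-range order in a random PEPS. It does not contradict any of them, nor \cite{LP}, since the ensembles differ.

Several of our ideas have antecedents. Kekul\'e order was predicted for large-$N$ antiferromagnets by Read and Sachdev \cite{RS}, and a threefold order selected by loop counting was proved for the loop $O(n)$ model in \cite{DPSS}. That unexpected pairings can dominate the moments of a Gaussian tensor was shown in \cite{GJS}. Chessboard estimates and their use in Peierls arguments go back to \cite{FL}. Reflection positivity was applied to Kekul\'e distortions by Frank and Lieb \cite{FrL}, and chessboard estimates were transferred to general invariant or periodic Gibbs states in \cite{BK,HP}. We prove the version that we need in Section \ref{sec:chess}. Other finite-size criteria for PEPS, based on Hermitian transfer matrices in each coordinate direction, appear in \cite{Gro}. Finally, the last step of Section \ref{sec:decay} is a standard expansion around a product tensor, in the spirit of \cite{KR}, carried out by Dobrushin's induction \cite{Dob}.

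\subsection{Notation and a basic fact on double-layer tensors}

From now on $c,C>0$ are universal constants which may change from line to line, and $D$ is larger than a universal constant. For a finite set of sites $W$ and a physical configuration $x$ on it, let $B_x$ be the contraction of the $A^{x_v}$, $v\in W$. For an operator $O$ on $W$, the \emph{double-layer tensor}
\[ \B_W(O):=\sum_{x,y}\bra yO\ket x\,B_x\otimes B_y \]
has one leg of dimension $D^2$ for each edge leaving $W$.

\begin{fact}\label{fact:HS}
The Euclidean norm of a contraction of tensors, none of which is contracted with itself, is at most the product of their Euclidean norms. Moreover, $\|\B_W(O)\|_2\leq\|O\|_\infty\|\B_W(\Id)\|_2$.
\end{fact}

The first assertion follows from $\|XY\|_2\leq\|X\|_2\|Y\|_2$, by adding one tensor at a time. The second is H\"older's inequality $\|B^{\mathsf T}OB\|_2\leq\|O\|_\infty\|B\|_4^2$.

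\section{Second moment of the random PEPS on small graphs}\label{sec:wick}

In this section $\ell\geq100$, and $\Sigma$ is one of two graphs, with $V$ vertices. The first is $\T_{\ell,\ell}$, with $\ell$ a multiple of $3$. The second is the \emph{pillow} $\Sp_\ell$, obtained by gluing two regular lattice hexagons of side $\ell$ along their boundaries. It has $12\ell^2$ sites. Its faces are hexagons, except for six squares centred at the corners, where the surface is a cone of angle $240^\circ$. Both graphs are simple and bipartite, both inherit the colouring, and in both two faces share at most one edge.

Throughout this section we rescale lengths so that edges have length $1$. We need two geometric observations.
\begin{enumerate}
\item[(G1)] Every cycle of length at most $6$ is a face.
\item[(G2)] Let $u,v$ be opposite vertices of a hexagonal face, and let $u^+,v^+$ be their neighbours outside it. Then $u^+,v^+$ are not joined by a path with at most $3$ edges, and $\{u^+,v^+\}$ determines $\{u,v\}$.
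\end{enumerate}
Both are clear away from the squares. Seen from the apex of a cone, an edge of the square subtends $60^\circ$, an edge leaving the square subtends $0^\circ$, and any other edge subtends less than $30^\circ$. Hence the square is the only cycle of length at most $6$ around the apex, which gives (G1). The straight segment $u^+uvv^+$ has length $4$ and subtends at most $\arccos(-1/\sqrt{13})<120^\circ$ at the apex. It is thus the unique shortest curve between its ends, which gives (G2).

\subsection{The Wick expansion}

Take two copies of $\Sigma$, the ket and bra \emph{layers}. A \emph{pairing} $\pi$ is a partition of their $2V$ vertices into pairs together with, for each pair, a bijection between the half-edges at its two vertices. We picture this bijection as three \emph{strands}. Edges and strands form closed loops. An $r$-loop is a loop with $r$ edges and $r$ strands, and a strand is \emph{long} if its loop has $r\geq3$. Let $F(\pi)$ be the number of loops. A pair is \emph{inner} if its vertices are in the same layer, and \emph{cross} otherwise. Let $q$ and $t=V-q$ be the numbers of inner and cross pairs, and define
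\[ \sigma(\pi):=\tfrac53q+\tfrac32t-F(\pi). \]

Since $\E A^x_{a_1a_2a_3}A^y_{b_1b_2b_3}=\delta_{xy}\sum_s\prod_i\delta_{a_ib_{s(i)}}$, Wick's formula reads
\begin{equation}\label{eq:wick}
\E\ket{\chi_\Sigma}\bra{\chi_\Sigma}=\sum_\pi D^{F(\pi)}P_\pi.
\end{equation}
Here $\bra xP_\pi\ket y$ is $1$ if the labelling of the two layers by $x$ and $y$ is constant on each pair, and $0$ otherwise. Up to permutations of the sites, $P_\pi$ is the tensor product of the identity on $t$ sites with a rank-one operator of norm $d^{q/2}$. Therefore
\begin{equation}\label{eq:weight}
D^{F(\pi)}\|P_\pi\|_1=\beta^V\rho^{t/6}D^{-\sigma(\pi)}.
\end{equation}

\subsection{Upper bounding the number of loops}

We use a discharging argument. Give each pair the charge $\sum1/r$, where the sum is over its three strands and $r$ is the length of the loop through the strand. The total charge is $F(\pi)$. A pair with a strand on a $1$-loop is called a \emph{dimer}. It consists of two adjacent vertices and has exactly one such strand. Note that the two pairs on a $2$-loop are distinct, and are both inner or both cross. We move charge according to two rules.

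\smallskip
\emph{Rule 1.} For each $2$-loop through a dimer, the dimer gives $1/6$ to the other pair on that loop.
\smallskip

If $\{u,v\}$ receives from the dimer $\{a,b\}$, then $uabv$ is a path. If it receives twice, the two paths form a $6$-cycle, so by (G1) $u,v$ are opposite vertices of a hexagonal face. It cannot receive three times, because two faces share at most one edge.

\smallskip
\emph{Rule 2.} If $\{u,v\}$ has received twice under Rule 1 and its third strand is on a $2$-loop, it gives $1/6$ to the other pair on that loop, which is $\{u^+,v^+\}$.
\smallskip

By (G2), a pair which receives under Rule 2 does so only once, is not a dimer, and receives nothing under Rule 1. The \emph{slack} of a pair is $5/3$ (if it is inner) or $3/2$ (if it is cross) minus its final charge. The slacks add up to $\sigma(\pi)$. A dimer is \emph{exceptional} if it shares a $2$-loop with another dimer. The two dimers are then opposite edges of a square, so there are at most $24$ exceptional dimers, and none on the torus.

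\begin{lemma}\label{lem:slack}
An exceptional dimer has slack at least $-1/6$. Any other pair has slack either $0$ or at least $1/12$. In particular $\sigma(\pi)\geq-4$. A cross pair has slack $\sum(1/2-1/r)$, summed over its strands. A non-exceptional inner pair with slack $0$ is of one of the following types:
\begin{enumerate}
\item[(a)] a dimer whose loops have length at most $3$;
\item[(b)] a receiver under Rule 2, with no long strand;
\item[(c)] a single receiver under Rule 1, with no long strand;
\item[(d)] a double receiver under Rule 1, with no long strand;
\item[(e)] a double receiver under Rule 1, whose third strand is on a $3$-loop.
\end{enumerate}
\end{lemma}

\begin{proof}
Cross pairs neither give nor receive, and they meet no $1$-loop. After giving, a dimer has charge $1+\sum\min(1/r,1/3)$, summed over its two other strands. It receives only if it is exceptional, and then only once.

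Any other inner pair starts with charge $3/2$ if it has no long strand, and with at most $4/3$ otherwise. This settles the pairs which receive at most once. A double receiver whose third strand is on an $r$-loop ends with charge $5/3$ if $r=2$, and $4/3+1/r$ if $r\geq3$.
\end{proof}

We next need to understand the cases of equality. Call a pair \emph{regular} if it is either a cross pair with no long strand, or a dimer whose two other strands are on $3$-loops meeting only dimers.

In the first case, the neighbours of one vertex are paired with those of the other, so they are in cross pairs. In the second case, each of the two $3$-loops traces a closed non-backtracking walk of length $6$, which is a face by (G1). So both faces containing the dimer are hexagons in which every second edge is a dimer. This determines the strands, and shows that all neighbouring vertices are in dimers of the same colour. Hence:
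\begin{enumerate}
\item[(R)] If all vertices of a connected set are in regular pairs, then these pairs are all cross, or are all dimers of one colour.
\end{enumerate}

\begin{lemma}\label{lem:regular}
The number of irregular pairs is at most $C(\sigma(\pi)+5)$. On the torus, either $\sigma(\pi)\geq1/12$ or all pairs are regular.
\end{lemma}

\begin{proof}
Say that two pairs are adjacent when an edge joins them. This defines a graph of degree at most $6$. Call a pair \emph{tight} if its slack is $0$ and its vertices are at distance more than $20$ from all squares. By Lemma \ref{lem:slack}, at most $C(\sigma+5)$ pairs are not tight, and on the torus all are tight when $\sigma<1/12$. So it suffices to prove that a pair $p$ is regular if all pairs within $5$ steps of it are tight. The vertices of a tight inner pair are at Euclidean distance at most $4$, and we can compute around them as in the plane. For opposite vertices of a face we use the coordinates
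\[ u^+=(-2,0),\quad u=(-1,0),\quad v=(1,0),\quad v^+=(2,0). \]
In types (b), (c) and (d), the three neighbours of one vertex are paired with the three neighbours of the other.

\emph{Type (b) does not occur within $4$ steps of $p$.} For such a pair $\{u^+,v^+\}$, the two outer neighbours of $u^+$ are paired with those of $v^+$. These are at Euclidean distance at least $5$ from each other, so these adjacent pairs are not tight.

\emph{Types (c) and (d) do not occur within $3$ steps of $p$.} It is enough to find an adjacent inner pair which is neither a dimer nor a receiver under Rule 1, as it would have to be of type (b). In type (d), take $\{u^+,v^+\}$. In type (c), let $\{u,v\}$ receive from $\{a,b\}$. The path $uabv$ is either a zigzag or half of a hexagon.

In the zigzag case, the neighbour of $u$ which prolongs the zigzag is at Euclidean distance at least $2\sqrt3>3$ from both neighbours of $v$ other than $b$, and we take its pair. In the other case, let $ua'b'v$ be the second half of the hexagon, and take the pair of $u^+$. It is $\{u^+,v^+\}$ or $\{u^+,b'\}$. The first is suitable by (G2). The second is suitable because the only path with at most $3$ edges from $u^+$ to $b'$ is $u^+ua'b'$, and $\{u,a'\}$ is not a pair.

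\emph{Type (e) does not occur within $2$ steps of $p$.} The $3$-loop through the third strand of such a pair $\{u,v\}$ goes through pairs $\{u^+,y\}$ and $\{y',v^+\}$, where $y,y'$ are adjacent. These two pairs are tight and have a long strand, so each is of type (a) or (e). They cannot both be dimers, since $|u^+-v^+|=4$. Suppose by symmetry that $\{u^+,y\}$ is of type (e). The loop uses its third strand, so $u$ is the neighbour of $u^+$ outside the corresponding hexagon, and $y=(-4,0)$. Then $6=|y-v^+|\leq|y-y'|+|y'-v^+|\leq3$, which is absurd.

Thus every inner pair within $2$ steps of $p$ is a non-exceptional dimer. If $p$ is cross, it has no long strand, because its slack is $0$. If $p$ is a dimer, it is on no $2$-loop, so its two other strands are on $3$-loops. These loops meet no cross pair, since tight cross pairs have no long strand. In both cases $p$ is regular.
\end{proof}

\subsection{Summing over pairings}

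Set $\sigma_+:=\max(\sigma,1/12)$.

\begin{proposition}\label{prop:sum}
There is a universal constant $c_0>0$ such that, if $V\leq D^{c_0}$, then
\[ \sum_\pi D^{-\sigma_+(\pi)}\leq D^{-1/15},\qquad\sum_\pi D^{-\sigma(\pi)/2}\leq D^{5/2},\qquad\sum_\pi D^{-\sigma(\pi)}\leq D^5. \]
\end{proposition}

\begin{proof}
Call a vertex \emph{deep} if all vertices within graph distance $3$ of it are in regular pairs. The partner and the strands of a deep vertex $v$ determine those of its neighbours. For dimers, this was observed before (R). For cross pairs, the partner map sends each face at $v$ to a closed non-backtracking walk of the same length, hence to a face by (G1). This face is determined by the images of $v$ and of its two neighbours on it. So the partners of all vertices within distance $2$ of $v$ are determined, and with them the strands at the neighbours of $v$.

If $\sigma(\pi)\leq s$ with $s\geq0$, then by Lemma \ref{lem:regular} at most $C(s+5)$ vertices are not deep, and the deep vertices form at most $C(s+5)$ connected components. We recover $\pi$ from the list of the non-deep vertices and of one vertex per component, each given with its partner and strands. There are thus at most $V^{C(s+5)}$ such pairings. Grouping pairings according to $i=\lfloor12\sigma_+\rfloor$, we get, for $c_0$ small enough,
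\[ \sum_\pi D^{-\sigma_+(\pi)/2}\leq\sum_{i\geq1}\big(V^{6C}D^{-1/24}\big)^i\leq D^{-1/30}. \]
The second bound follows since $\sigma\geq\sigma_+-5$, and the other two follow by squaring.
\end{proof}

\section{A chessboard estimate on the honeycomb lattice}\label{sec:chess}

The norm network is reflection positive in the three directions of $\Lambda$, but the torus is not symmetric under all of these reflections. So the usual chessboard argument is not directly available. We replace it by an inequality for open strips.

A \emph{$k$-cell} is a lattice triangle of side $k$, which contains $k^2$ sites. A \emph{$k$-tiling} is a $\Lambda$-translate of the tiling by the $k$-cells with corners in $k\Lambda$. A \emph{cell operator} is a real matrix $0\leq Y\leq\Id$, acting on the sites of a $k$-cell and invariant under its six symmetries. It has a well-defined copy $Y_\Delta$ on every $k$-cell $\Delta$.

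\subsection{Norms of strips}

Given cell operators $Y_1,\dots,Y_n$, take a straight strip of $n$ cells, pointing alternately up and down, with $Y_i$ on the $i$-th cell. In its double-layer tensor, fix the indices of the legs which cross the two ends. There are $K:=D^{2k}$ choices at each end. What remains is a real matrix, from the legs on the lower side to those on the upper side. Let $\nu_k(Y_1,\dots,Y_n)$ be the largest operator norm of these $K^2$ matrices. By the symmetry of $A$ and of the $Y_i$, it does not depend on the position or the orientation of the strip. We write $\nu_k(Y^{(n)})$ when all $n$ operators equal $Y$.

\begin{lemma}\label{lem:strip}
The limit $\theta_k(Y):=\lim_n\nu_k(Y^{(n)})^{1/n}$ exists, and
\[ \theta_k(Y)^n\leq K\nu_k(Y^{(n)}),\qquad \nu_k(Y_1,\dots,Y_n)\leq\prod_{i=1}^n\theta_k(Y_i). \]
\end{lemma}

\begin{proof}
Joining two strips end to end produces a sum of $K$ tensor products. So $K\nu_k$ is submultiplicative, and Fekete's lemma gives the limit and the first inequality. The main point is the doubling inequality
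\begin{equation}\label{eq:double}
\nu_k(Y_1,\dots,Y_n)^2\leq\nu_k(Y_1,Y_1,Y_2,Y_2,\dots,Y_n,Y_n).
\end{equation}

Let $S$ be one of the matrices of the first strip. Then $\Tr(S^{\mathsf T}S)^M$ is a network on a cylinder with $2M$ rows, each the mirror image of the previous one. Label its cells by $(i,j)$, with $1\leq i\leq n$ and $j\in\Z_{2M}$. The cell $(i,j)$ carries $Y_i$. It is adjacent to $(i\pm1,j)$, and to $(i,j+1)$ when $i+j$ is even.

Now cut the cylinder along another lattice direction, into the $M$ straight strips
\[ (1,2h+1),\ (1,2h+2),\ (2,2h+2),\ (2,2h+3),\ \dots,\ (n,2h+n),\ (n,2h+n+1),\qquad h\in\Z_M. \]
They are translates of each other, and each carries $Y_1,Y_1,\dots,Y_n,Y_n$. The fixed indices on the boundary of the cylinder account for both ends of such a strip, and for one cell side along each of its two long sides. All other legs go to the previous or to the next strip. Hence $\Tr(S^{\mathsf T}S)^M=\Tr\widetilde S^M$, where $\widetilde S$ is a square submatrix of one of the matrices of the doubled strip, and does not depend on $M$. Taking $M$-th roots and letting $M\to\infty$ gives $\|S\|_\infty^2\leq\|\widetilde S\|_\infty$, which proves \eqref{eq:double}.

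Iterating \eqref{eq:double} $m$ times and using submultiplicativity, we find
\[ \nu_k(Y_1,\dots,Y_n)\leq\prod_{i=1}^n\big(K\nu_k(Y_i^{(2^m)})\big)^{2^{-m}}. \]
It remains to let $m\to\infty$.
\end{proof}

Set $\theta:=\theta_1(\Id)$. These growth rates can be compared with closed networks.

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item[(i)] $\theta_k(\Id)\leq\theta^{k^2}$.
\item[(ii)] Let $\Sigma=\Sp_{km}$, tiled by $n=12m^2$ $k$-cells. Then $\theta_k(Y)^n\leq\bra{\chi_\Sigma}Y^{\otimes n}\ket{\chi_\Sigma}$.
\item[(iii)] $Z_{N,M}\leq D^{2N+4M}\theta^{4NM}$.
\item[(iv)] Almost surely, there is $c_A>0$ such that $Z_{N,M}\geq c_A^M\theta^{4NM}$ for all $N,M\geq3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A matrix of a strip of $L$ $k$-cells carrying $\Id$ is a product of $k$ matrices of strips of $1$-cells, of total length $k^2L$. By Lemma \ref{lem:strip}, its norm is at most $\theta^{k^2L}$.

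(ii) For a suitable matrix $S$ of the strip, $\nu_k(Y^{(L)})^{2L}\leq\Tr(S^{\mathsf T}S)^L$. This is a network of $2L^2$ cells. All but $O(L)$ of them can be grouped into disjoint copies of the hexagon $H$ of side $km$, which contains $n/2$ cells. Applying Fact \ref{fact:HS} and letting $L\to\infty$ gives $\theta_k(Y)^{n/2}\leq\|\B_H(Y^{\otimes n/2})\|_2$. The square of this norm is the network obtained by gluing two copies of $H$.

(iii) The matrix $S_N$ is a sum of $D^2$ matrices of open strips, so $\|S_N\|_\infty\leq D^2\theta^{2N}$. Its size is $D^{2N}$.

(iv) Let $A^x_a$ be the matrix $(A^x_{abb'})_{b,b'}$, and let $X_{aa'}:=\sum_xA^x_a\otimes A^x_{a'}$. This is the double-layer tensor of one site with its vertical index fixed. We claim that almost surely the products of five matrices $X_{aa'}$ span all $D^2\times D^2$ matrices. This amounts to the non-vanishing of a polynomial in $A$, so one example suffices. Take $A^x=0$ for $x\geq2$ and $A^1_a=E_{aa}+J$, where the $E_{ab}$ are the matrix units and $J$ is the all-ones matrix. For distinct $a,b,b'$ we have $(A^1_a-A^1_b)(A^1_a-A^1_{b'})=E_{aa}$. Moreover, $E_{aa}A^1_1E_{bb}$ is a non-zero multiple of $E_{ab}$ for all $a,b$. Since $X_{aa'}=A^1_a\otimes A^1_{a'}$, the claim follows.

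Consequently, each matrix of an open strip of $2N-5$ sites is a linear combination, with coefficients independent of $N$, of the submatrices of $S_N$ obtained by fixing five consecutive vertical indices. So $\nu_1(\Id^{(2N-5)})\leq C_A\|S_N\|_\infty$. We conclude by Lemma \ref{lem:strip} and $Z_{N,M}\geq\|S_N\|_\infty^{2M}$.
\end{proof}

\subsection{Conclusions}

\begin{proposition}\label{prop:chess}
Assume that $\theta>0$ and that the bound of Lemma \ref{lem:compare}(iv) holds. Let $Y$ be a cell operator and set $\delta:=\theta_k(Y)/\theta^{k^2}$. Then, for every limit state $\omega$ and every finite set $\mathcal U$ of cells of one $k$-tiling, the operator $Y_{\mathcal U}:=\prod_{\Delta\in\mathcal U}Y_\Delta$ satisfies
\[ \omega(Y_{\mathcal U})\leq\delta^{|\mathcal U|}. \]
\end{proposition}

\begin{proof}
Cover all but $O(N+M)$ sites of $\T_{N,M}$ by a planar stack of strips from the tiling, each the mirror image of the previous one. Implicit constants may depend on $A$ and $k$. Let $\mathcal V$ be any set of cells in the stack. Each entry of the double-layer tensor of the stack, with $Y_{\mathcal V}$ inserted, is an entry of a product of strip matrices. By Lemmas \ref{lem:strip} and \ref{lem:compare}(i), its modulus is at most $\delta^{|\mathcal V|}\theta^{n}$, where $n$ is the number of sites in the stack. Summing over the boundary indices and contracting the remaining sites costs a factor $e^{O(N+M)}$. Dividing by $Z_{N,M}$, we obtain, uniformly in $\mathcal V$,
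\[ \omega_{N,M}(Y_{\mathcal V})\leq e^{O(N+M)}\delta^{|\mathcal V|}. \]

To remove the prefactor, place in the stack disjoint $k\Lambda$-translates $\mathcal U_1,\dots,\mathcal U_L$ of $\mathcal U$, with $L$ of order $NM$. For $s>0$, translation invariance and convexity give
\[ e^{sL\,\omega_{N,M}(Y_{\mathcal U})}\leq\omega_{N,M}\Big(\prod_je^{sY_{\mathcal U_j}}\Big)\leq\omega_{N,M}\Big(\prod_j\big(\Id+(e^s-1)Y_{\mathcal U_j}\big)\Big)\leq e^{O(N+M)}\big(1+(e^s-1)\delta^{|\mathcal U|}\big)^L. \]
Letting $N,M\to\infty$ yields $s\,\omega(Y_{\mathcal U})\leq(e^s-1)\delta^{|\mathcal U|}$, and we finally let $s\to0$.
\end{proof}

\section{Typical long-range order below the threshold}\label{sec:order}

Fix an integer $k\equiv10\pmod{30}$ with $D^{c_0/7}\leq k\leq2D^{c_0/7}$. In this section we assume that $d\geq2$ and $\rho\leq1-D^{-c_0/7}$. Then
\begin{equation}\label{eq:rho}
\rho^{k^2/6}\leq e^{-k/6}\leq D^{-6}.
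\end{equation}
All the graphs to which we apply Proposition \ref{prop:sum} have at most $36k^6\leq D^{c_0}$ vertices.

\subsection{Lower bounding the typical growth rate of the norm}

\begin{proposition}\label{prop:lower}
With probability at least $1-2D^{-1/15}$, we have $\theta^{k^2}\geq\beta^{k^2}/2$.
\end{proposition}

\begin{proof}
Let $\Sigma=\T_{L,L}$ with $L=3k^3$, so that $V=4L^2$. Set $\ket\phi:=\beta^{V/2}\sum_i\ket{\kappa_i}$, where $\ket{\kappa_i}$ is the unit Kekul\'e vector of colour $i$ on $\Sigma$. Its entries are non-negative, and $\|\phi\|^2\geq3\beta^V$.

The pairing of one layer by regular dimers of colour $i$ has $V/2$ loops of length $1$ and $V/3$ loops of length $3$. It thus contributes $D^{5V/6}d^{V/4}\ket{\kappa_i}=\beta^{V/2}\ket{\kappa_i}$ to $\E\ket{\chi_\Sigma}$. All Wick terms have non-negative entries, so $\E\langle\phi|\chi_\Sigma\rangle\geq\|\phi\|^2$.

By Lemma \ref{lem:regular} and (R), a pairing of the two layers with $\sigma<1/12$ either has $t=V$, or is such a Kekul\'e pairing in each layer. The nine pairings of the latter kind contribute exactly $\|\phi\|^2$ to $\E\|\chi_\Sigma\|^2$. Hence, by \eqref{eq:wick}, \eqref{eq:weight}, \eqref{eq:rho} and Proposition \ref{prop:sum},
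\[ \E\|\chi_\Sigma-\phi\|^2\leq\E\|\chi_\Sigma\|^2-\|\phi\|^2\leq\beta^V\big(D^{-1/15}+D^5\rho^{V/6}\big)\leq2D^{-1/15}\beta^V. \]
By Markov's inequality, with the stated probability, $Z_{L,L}\geq(\sqrt3-1)^2\beta^V\geq\beta^V/2$. Lemma \ref{lem:compare}(iii) then gives $\theta\geq D^{-2/L}\beta$, and $D^{-2k^2/L}\geq1/2$.
\end{proof}

\subsection{Upper bounding the typical weight of defects}

For a $k$-cell $\Delta$, let $\mathcal E_i$ be the set of edges of colour $i$ with both ends in $\Delta$. It covers all but $O(k)$ sites of $\Delta$. Given a physical configuration $x$, call the edge $uv$ \emph{matched} if $x_u=x_v$. We say that $x$ has \emph{type $i$} in $\Delta$ if all edges of $\mathcal E_i$ are matched and, for each $i'\neq i$, at most three quarters of the edges of $\mathcal E_{i'}$ are matched. Let $G_i$ be the diagonal projector onto the configurations of type $i$. The three $G_i$ are mutually orthogonal. Define
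\begin{equation}\label{eq:Y}
Q_i:=\prod_{e\in\mathcal E_i}\Omega_e,\qquad Y:=\Id-\sum_iG_iQ_iG_i=\Big(\Id-\sum_iG_i\Big)+\sum_iG_i(\Id-Q_i)G_i.
\end{equation}
Lattice symmetries permute the colours, so $Y$ is a cell operator.

\begin{lemma}\label{lem:YQ}
For each $i$, $\|YQ_i\|_\infty\leq1/D$.
\end{lemma}

\begin{proof}
The range of $Q_i$ has an orthonormal basis indexed by the configurations of the sites not covered by $\mathcal E_i$. In this basis $Q_i(\Id-G_i)Q_i$ is diagonal. Each entry is the probability of not having type $i$ when every edge of $\mathcal E_i$ gives an independent uniform label to its two ends.

For $i'\neq i$, the number of matched edges of $\mathcal E_{i'}$ has mean at most $|\mathcal E_{i'}|/2+O(k)$, since $d\geq2$. It changes by at most $2$ when one label changes. By the bounded differences inequality, $\eta:=\|Q_i(\Id-G_i)Q_i\|_\infty\leq2e^{-ck^2}$. Finally, $Y^2\leq Y\leq\Id-G_iQ_iG_i$, so that
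\[ \|YQ_i\|_\infty^2\leq\|Q_i-(Q_iG_iQ_i)^2\|_\infty\leq2\eta\leq D^{-2}.\qedhere \]
\end{proof}

\begin{proposition}\label{prop:upper}
There is a universal constant $c_1>0$ such that, with probability at least $1-1/D$, $\theta_k(Y)\leq2D^{-c_1}\beta^{k^2}$.
\end{proposition}

\begin{proof}
Let $\Sigma=\Sp_{k^2}$, which has $n=12k^2$ cells and $V=nk^2$ sites. Fix a pairing $\pi$. By (R), the cells of the ket layer are of three kinds: $n_1$ of them meet an irregular pair, $n_2$ meet only regular cross pairs, and $n_3$ meet only regular dimers of a single colour.

By Lemma \ref{lem:regular}, $\sigma/2\geq c_1n_1-5/2$ for a universal $c_1\in(0,1)$. Next, $t\geq n_2k^2$. Lastly, $P_\pi=Q_iP_\pi$ for the projector $Q_i$ of a cell of the third kind with colour $i$, so Lemma \ref{lem:YQ} gives $|\Tr(Y^{\otimes n}P_\pi)|\leq D^{-n_3}\|P_\pi\|_1$. By \eqref{eq:weight} and \eqref{eq:rho},
\[ D^{F(\pi)}|\Tr(Y^{\otimes n}P_\pi)|\leq\beta^VD^{-\sigma-n_2-n_3}\leq\beta^VD^{5/2-c_1n}D^{-\sigma/2}. \]
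Summing with Proposition \ref{prop:sum}, we get $\E\bra{\chi_\Sigma}Y^{\otimes n}\ket{\chi_\Sigma}\leq\beta^VD^{5-c_1n}$. The result follows from Markov's inequality and Lemma \ref{lem:compare}(ii), since $D^{6/n}\leq2$.
\end{proof}

\subsection{Conclusions}

\begin{proof}[Proof of Theorem \ref{th:order}]
We work on the intersection of the events of Lemma \ref{lem:compare}(iv) and of Propositions \ref{prop:lower} and \ref{prop:upper}. There, all $Z_{N,M}$ are positive, and Proposition \ref{prop:chess} applies with $\delta\leq4D^{-c_1}$. Fix a limit state $\omega$. Its restriction to diagonal operators is a probability measure on configurations.

\emph{Step 1: a Peierls argument.} Let $\Lambda':=(k/10)\Lambda$, fix a $k$-cell $\Delta$, and consider the overlapping cells $\Delta+z$, $z\in\Lambda'$. Denote their projectors by $G_{z,i}$ and $Q_{z,i}$. Call $z$ \emph{good} if the configuration has a type in $\Delta+z$, and \emph{bad} otherwise. By \eqref{eq:Y}, the indicator that $z$ is bad is at most $Y_{\Delta+z}$. Among any $n$ points of $\Lambda'$, at least $n/100$ are congruent modulo $k\Lambda$, and their cells belong to one $k$-tiling. So $n$ given points are all bad with probability at most $\delta^{n/100}$.

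If $z,z'$ are neighbours in $\Lambda'$, their cells intersect in a triangle of side $9k/10$. Since $(9/10)^2>3/4$, this triangle contains more than three quarters of the edges of each colour of either cell. Neighbouring good points therefore have the same type.

By planar duality on the triangular lattice, two good points which are not joined by a good path are separated by a bad circuit or by an infinite bad self-avoiding path. The latter almost surely does not exist, because $6\delta^{1/100}<1$. At most $n6^n$ circuits of length $n$ surround a given point. Thus any two points $z,z'\in\Lambda'$ are good and of the same type, except with probability at most
\[ \delta':=2\sum_{n\geq1}n6^n\delta^{n/100}\leq D^{-c}. \]
In particular $\omega((G_{z,i}-G_{z',i})^2)\leq\delta'$. Since $k/10\equiv1\pmod3$, translation by $(k/10)e_1$ shifts the colours cyclically. It follows that $|\omega(G_{z,i})-\omega(G_{z,i+1})|\leq\delta'$, and hence that $|\omega(G_{z,i})-1/3|\leq\delta'$.

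\emph{Step 2: identifying the state.} Let $\xi$ be the GNS vector of $\omega$. Given $O$ supported on $R$, choose $z$ such that $\Delta+z$ is disjoint from $R$, and set $\xi_i:=G_{z,i}\xi$. As $O$ commutes with the $G_{z,i}$,
\[ \Big|\omega(O)-\sum_i\bra{\xi_i}O\ket{\xi_i}\Big|\leq\delta'\|O\|_\infty. \]
Every edge $e$ of colour $i$ lies in some cell $\Delta+z'$. By Step 1 and \eqref{eq:Y},
\[ \|(\Id-\Omega_e)\xi_i\|\leq\sqrt{\delta'}+\|(\Id-Q_{z',i})G_{z',i}\xi\|\leq\sqrt{\delta'}+\sqrt\delta\leq2\sqrt{\delta'}. \]
Let $Q$ be the product of the $\Omega_e$ over the edges of colour $i$ which meet $R$. There are at most $|R|$ of them, so $\|(\Id-Q)\xi_i\|^2\leq4|R|\delta'$. Moreover $QOQ=\kappa_i(O)Q$. Therefore
\[ \big|\bra{\xi_i}O\ket{\xi_i}-\kappa_i(O)\|\xi_i\|^2\big|\leq C\sqrt{|R|\delta'}\,\|O\|_\infty. \]
Since $\big|\|\xi_i\|^2-1/3\big|\leq\delta'$, summing over $i$ completes the proof.
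\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nogap}]
(i) The value $\kappa_i(\Omega_e)$ is $1$ if $e$ has colour $i$, and $d^{-2}$ otherwise. Each $\kappa_i$ factorizes between $e$ and $f$. So the covariance in $\kappa$ is $\frac29(1-d^{-2})^2\geq\frac18$, and Theorem \ref{th:order} applies.

(ii) Suppose that $\lambda_2/\lambda_1\leq1-g<1$ along a sequence of values of $N$. Let $e$ be an edge inside a row, and let $T'_N$ be $T_N$ with $\Omega_e$ inserted. Both $T'_N$ and $T_N-T'_N$ represent completely positive maps, so $\|T'_N\|_\infty\leq\|T_N\|_\infty=\lambda_1$. The edge $f:=e+r(2e_2-e_1)$ has the same colour as $e$. As $M\to\infty$, the covariance of $\Omega_e$ and $\Omega_f$ in $\omega_{N,M}$ tends to a limit of modulus at most $(1-g)^{r-1}$. Letting $M$ grow fast enough with $N$, we obtain a limit state which contradicts (i).

(iii) By the exponential clustering theorem \cite{HK}, unique ground states of such Hamiltonians have covariances which decay exponentially with the distance, uniformly in the volume. Any of their limit states would contradict (i).
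\end{proof}

\section{Typical correlation length above the threshold}\label{sec:decay}

We now assume that $\rho\geq1+D^{-c_0/3}$, and take $\mu$ and $\ell$ as in Theorem \ref{th:decay}. The pillow $\Sp_\ell$ then has $V=12\ell^2\leq D^{c_0}$ sites, and $\rho^{-\ell/60}\leq D^{-6}$. Our aim is to show that the double-layer tensor of a hexagon of side $\ell$ is close to a product tensor.

\subsection{Approximating the tensor of a hexagon}

The main task is to rule out that a pairing gains from the squares. We need one more geometric observation.
\begin{enumerate}
\item[(G3)] Let $W$ be a connected set of fewer than $\ell/5$ sites of $\Sp_\ell$ which contains a square. Then at least $5$ edges leave $W$, unless $W$ is that square.
\end{enumerate}
To see this, view $W$ as a union of unit triangles surrounding the apex of a cone. Its boundary sides subtend at least $240^\circ$ in total at the apex. Each subtends at most $60^\circ$, with equality only for the four sides whose two ends are lattice neighbours of the apex.

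Let $\pi_0$ be the pairing which matches every half-edge with its copy in the other layer. A cross pair is \emph{displaced} if its vertices are not copies of the same site. Let $m$ be the number of displaced pairs.

\begin{lemma}\label{lem:corner}
If $\pi\neq\pi_0$ is a pairing on $\Sp_\ell$ with $q<\ell/10$, then $\sigma(\pi)+m/6\geq\sigma_+(\pi)$.
\end{lemma}

\begin{proof}
We have to show that $\sigma+m/6\geq1/12$. If $q=0$, this follows from Lemma \ref{lem:slack}, because $m=0$ and $\sigma=0$ force $\pi=\pi_0$.

If $q>0$, consider the connected components $W$ of the set of vertices in inner pairs. Each has fewer than $\ell/5$ vertices, so it contains at most one square. An edge leaving $W$ ends at a cross pair, and therefore lies on an $r$-loop with $r\geq3$. The strand of the cross pair which continues this edge contributes $1/2-1/r$ to $\sigma$. A strand has two ends, so we may credit half of this amount, which is at least $1/12$, to $W$. We debit $1/3$ from $W$ if it contains two exceptional dimers. By Lemma \ref{lem:slack}, $\sigma$ is at least the sum of the resulting balances.

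By (G3), each balance is at least $1/12$, except possibly when $W$ is a square made of two exceptional dimers, in which case it is at least $0$. This proves the lemma if $m\geq1$. If $m=0$, take a dimer of such a square, and follow the loop through its two outer edges. It continues in the other layer from the copies of the outer ends of these edges. These two vertices are not adjacent, by (G1), so $r\geq4$. The balance of $W$ is then at least $4/8-1/3>1/12$.
\end{proof}

Let $H$ be a regular hexagon of side $\ell$. It has $V/2$ sites and $6\ell$ outgoing edges. Set
\[ \B:=\alpha^{-V/2}\B_H(\Id),\qquad\Psi:=\psi^{\otimes6\ell},\qquad\ket\psi:=D^{-1/2}\sum_a\ket{aa}. \]

\begin{proposition}\label{prop:block}
With probability at least $1-2D^{-1/45}$, we have $\|\B-\Psi\|_2\leq D^{-1/45}$.
\end{proposition}

\begin{proof}
We have $\langle\Psi,\B\rangle=\alpha^{-V/2}D^{-3\ell}\sum_x\|B_x\|^2$. Pairing each tensor with its copy contributes exactly $1$ to the expectation of this quantity, and all other Wick terms are non-negative. So $\E\|\B-\Psi\|_2^2\leq\E\|\B\|_2^2-1$.

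Next, $\|\B\|_2^2=\alpha^{-V}\|\chi_{\Sp_\ell}\|^2$, and $\pi_0$ contributes $1$ to its expectation. For a general pairing, $\Tr P_\pi$ is $d$ to the number of cycles formed by the pairs once the two layers are identified. Only undisplaced cross pairs form cycles of length $1$. Hence $\Tr P_\pi\leq d^{V-(q+m)/2}$ and, since $d^{1/2}\geq D^{1/6}$,
\[ \alpha^{-V}D^{F(\pi)}\Tr P_\pi\leq D^{q/6-\sigma}d^{-(q+m)/2}\leq\rho^{-q/6}D^{-\sigma-m/6}. \]
We use Lemma \ref{lem:corner} when $q<\ell/10$, and the factor $\rho^{-q/6}$ otherwise. Proposition \ref{prop:sum} gives
\[ \E\|\B-\Psi\|_2^2\leq D^{-1/15}+D^5\rho^{-\ell/60}\leq2D^{-1/15}, \]
and we conclude by Markov's inequality.
\end{proof}

\subsection{Conclusions}

\begin{proof}[Proof of Theorem \ref{th:decay}]
On the event of Proposition \ref{prop:block}, write $\B=\Psi+\epsilon E$ with $\epsilon:=D^{-1/45}$ and $\|E\|_2\leq1$. When $N,M$ are multiples of $3\ell$, the torus is tiled by translates of $H$, which we call blocks. Each block has at most six neighbours and is not adjacent to itself.

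\emph{Step 1: ratios of partition functions.} Attach a complex number $z_b$ to each block $b$, with $|z_b|\leq\epsilon_0$, where $\epsilon_0$ is a small universal constant. For a set $W$ of blocks, let $Z_W$ be the network with $\Psi+z_bE$ on each $b\in W$ and $\Psi$ elsewhere. Since $\Psi$ is a product of unit vectors,
\[ Z_W=\sum_{U\subset W}\ \prod_{\gamma\text{ component of }U}w(\gamma),\qquad|w(\gamma)|\leq\epsilon_0^{|\gamma|}, \]
where the bound comes from Fact \ref{fact:HS}. We claim that $Z_W\neq0$ and $|Z_{W\setminus b}|\leq2|Z_W|$ for all $b\in W$. Write $\bar\gamma$ for the union of $\gamma$ and its neighbours. Then
\[ Z_W=Z_{W\setminus b}+\sum_{\gamma}w(\gamma)Z_{W\setminus\bar\gamma}, \]
where the sum is over the connected $\gamma\subset W$ containing $b$. By induction on $|W|$, $|Z_{W\setminus\bar\gamma}|\leq2^{7|\gamma|}|Z_{W\setminus b}|$. At most $C^n$ connected sets of size $n$ contain $b$. So the sum has modulus at most $|Z_{W\setminus b}|/2$ if $\epsilon_0$ is small enough, which proves the claim. In particular $Z_{N,M}>0$.

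\emph{Step 2: inserting observables.} Assume that $\|O\|_\infty=\|O'\|_\infty=1$. Let $\mathcal R,\mathcal R'$ be the sets of blocks meeting $R,R'$, and let $r:=|\mathcal R|+|\mathcal R'|\leq|R|+|R'|$. Let $Z(O,O';z)$ be the network with $\Psi+zE$ outside $\mathcal R\cup\mathcal R'$, and with the double-layer tensors of $O$ and $O'$ on $\mathcal R$ and $\mathcal R'$, normalized by $\alpha^{-V/2}$ per block. By Fact \ref{fact:HS}, the product of the norms of these two tensors is at most $2^r$.

Expand in $z$, and single out the union $U$ of the components adjacent to $\mathcal R\cup\mathcal R'$. There are at most $C^{r+n}$ choices of $U$ with $n$ blocks. By Step 1, decreasing $\epsilon_0$ if necessary, we have for $|z|\leq\epsilon_0$
\[ \frac{|Z(O,O';z)|}{|Z(\Id,\Id;z)|}\leq\sum_{n\geq0}C^{r+n}\,2^r\epsilon_0^n\,2^{7(r+n)}\leq C^r. \]
The same holds with $O$ or $O'$ replaced by $\Id$. So the function
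\[ f(z):=\frac{Z(O,O';z)Z(\Id,\Id;z)-Z(O,\Id;z)Z(\Id,O';z)}{Z(\Id,\Id;z)^2} \]
is analytic and bounded by $C^r$ for $|z|\leq\epsilon_0$. The covariance to be bounded is $f(\epsilon)$.

\emph{Step 3: order of vanishing.} Let $h$ be the least number of additional blocks needed to connect $\mathcal R$ to $\mathcal R'$. Each product in the numerator of $f$ is a sum over two sets $U_1,U_2$ of blocks carrying $zE$. If $|U_1|+|U_2|<h$, then no component of $U_1\cup U_2\cup\mathcal R\cup\mathcal R'$ meets both $\mathcal R$ and $\mathcal R'$. Exchanging $U_1$ and $U_2$ inside the components which meet $\mathcal R'$ is then a weight-preserving bijection between the terms of the two products. Thus $f$ vanishes to order $h$ at $0$, and the Schwarz lemma gives
\[ |f(\epsilon)|\leq C^r(\epsilon/\epsilon_0)^h\leq C^rD^{-h/50}. \]
Blocks have diameter $O(\ell)$, so $h\geq c\dist(R,R')/\ell$ as soon as $\dist(R,R')\geq C\ell$. Since $(\log D)/\ell\geq(\log\mu)/1001$, the theorem follows.
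\end{proof}

\section{Final comments}

Our theorems leave open the window $|d^3/D-1|<D^{-c}$, and we have made no attempt to optimize $c$ or $D_0$. Theorem \ref{th:decay} is proved only on tori which can be tiled by the blocks, whereas Theorem \ref{th:order} holds along every sequence with $N,M\to\infty$. We have also not addressed whether the tensor \eqref{eq:tensor} becomes injective after blocking when $d$ is small. Corollary \ref{cor:nogap}(iii) does not depend on this.

The order found here requires neighbouring tensors of one layer to be Wick-paired, which is impossible for the circular complex entries of \cite{LP}. It also uses the low degree of the lattice, since dimers occupy one third of the edges. It would be interesting to determine which lattices and symmetry groups give a threshold of this kind, and in particular what happens at small $d$ for real tensors with the full point group of the square lattice.

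\end{document}
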